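\documentclass[11pt]{article}
\usepackage[margin=25mm]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\ketbra}[2]{|#1\rangle\langle#2|}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\cA}{\mathcal A}\newcommand{\cB}{\mathcal B}
\newcommand{\cC}{\mathcal C}\newcommand{\cK}{\mathcal K}
\newcommand{\cL}{\mathcal L}\newcommand{\cN}{\mathcal N}
\newcommand{\cP}{\mathcal P}\newcommand{\cT}{\mathcal T}
\newcommand{\cW}{\mathcal W}\newcommand{\ZZ}{\mathbb Z}
\newcommand{\hol}{\widetilde\chi_\alpha}
\newcommand{\Smin}{S_\alpha^{\min}}

\title{\textbf{The classical capacity of generalized amplitude damping\\
on an energy ladder can be superadditive}}
\author{Claude}
\date{Autonomous unpublished manuscript}

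\begin{document}
\maketitle

\begin{abstract}
Generalized amplitude damping of a qubit has additive sandwiched R\'enyi
Holevo information at every order $\alpha\geq1$.
We determine how much of this statement survives for Markovian thermal
relaxation on a finite ladder of nondegenerate, equally spaced levels,
with arbitrary decay rates between pairs of levels.
Among finite orders $\alpha\geq1$, additivity holds throughout this family
exactly at $\alpha=2,3,\ldots$.
At each finite temperature, and for each compact set of other orders, one
ladder channel violates additivity on the whole set by any prescribed amount.
In particular, the classical capacity can exceed the Holevo information by
arbitrarily many bits, which answers a question of Wu on Hamiltonian covariance.
For a suitable channel, the advantage of entangled codewords in the
strong-converse exponent vanishes and returns any prescribed number of times
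as the rate increases.
Ladder channels have only nonnegative matrix elements.
The main ingredient is an entanglement-breaking test that forces the optimal
input to supply the signs that the channel lacks.
The number of levels is large and is not estimated.
\end{abstract}

{\small\tableofcontents}

\section{Introduction}

A memoryless quantum channel $\cN$ carries classical messages reliably at
all rates below
\begin{align}
 C(\cN)=\lim_{n\to\infty}\frac1n\chi(\cN^{\otimes n}),
 \label{eq:hsw}
\end{align}
where $\chi$ is the Holevo information~\cite{Hol98,SW97}.
Product codewords achieve $\chi(\cN)$.
This rate can fall short of the capacity~\cite{Has09}, even by an
arbitrarily large amount~\cite{Wan26,CLW26}.
It is therefore natural to ask which physical assumptions on the noise
exclude such a gap.

We consider thermal relaxation of a system with Hamiltonian
$H=\sum_{n=0}^{d-1}n\ketbra nn$.
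Let $\Gamma_{n,\ell}\geq0$ be the rate of decay from level $n$ to level
$n-\ell$, and let $q=e^{-\beta}\in[0,1)$ be the Boltzmann factor of the bath.
The weak-coupling master equation~\cite{Dav74} has one lowering operator for
each transition frequency:
\begin{align}
 L_\ell=\sum_{n=\ell}^{d-1}\sqrt{\Gamma_{n,\ell}}\,\ketbra{n-\ell}{n},
 \qquad
 \cL=\sum_{\ell=1}^{d-1}
 \bigl(\mathcal D[L_\ell]+q^\ell\,\mathcal D[L_\ell^\dagger]\bigr),
 \label{eq:generator}
\end{align}
with $\mathcal D[L](\rho)=L\rho L^\dagger-\frac12\{L^\dagger L,\rho\}$.
We absorb the elapsed time into the rates and call $\cA_{\Gamma,q}=e^{\cL}$ a
\emph{ladder generalized amplitude-damping channel} (ladder GADC).
It fixes the Gibbs state and is covariant under $e^{itH}$.
For $d=2$ it is the qubit GADC with damping probability
$1-e^{-(1+q)\Gamma_{1,1}}$ and equilibrium occupation $q/(1+q)$.

The qubit case is well understood.
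Tang, Zhu, Bai, and Wang~\cite{TZBW26} proved Holevo additivity at zero
temperature.
Fang~\cite{Fan26} proved additivity of the sandwiched R\'enyi Holevo
information $\hol$ at every temperature and every order $\alpha\geq1$; for
$\alpha=1$ see also~\cite{Ope26}.
Fang observed that the integer orders already follow from the theorem of King,
Nathanson, and Ruskai on entrywise-positive maps~\cite{KNR05}, and reached
the other orders by Schatten-norm compression.

In higher dimension, Wu~\cite[Theorem~4.2]{Wu26} proved Holevo additivity for
channels covariant under all diagonal unitaries.
Song and Fang~\cite{SF26} showed that product codewords remain optimal for
these channels at second order.
This class contains the multilevel damping channels of~\cite{CG21}.
It also contains every ladder GADC in which no two allowed transitions have the
same frequency.
Wu asked whether covariance under a single Hamiltonian is
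enough~\cite[Section~6]{Wu26}.

We show that it is not, even for~\eqref{eq:generator}.
In fact, none of the orders gained by norm compression extends to the ladder
family. Throughout, $\widetilde\chi_1=\chi$.

\begin{theorem}[Orders of additivity]\label{thm:main}
Fix $q\in[0,1)$.
\begin{enumerate}
\item[(i)] Let $\cK\subset[1,\infty)\setminus\{2,3,\ldots\}$ be compact and
nonempty, and let $\Delta>0$.
There are $d$ and rates $\Gamma$ such that
\begin{align}
 \hol(\cA_{\Gamma,q}^{\otimes2})\geq2\hol(\cA_{\Gamma,q})+\Delta
 \qquad\text{for all }\alpha\in\cK.
 \label{eq:main}
\end{align}
\item[(ii)] If $\alpha\in\{2,3,\ldots\}$, then
$\hol(\cA_{\Gamma,q}^{\otimes n})=n\hol(\cA_{\Gamma,q})$
for all $d$, $\Gamma$, and $n$.
\end{enumerate}
\end{theorem}

Part~(ii) follows from~\cite{KNR05} as in~\cite{Fan26}.
Our contribution is part~(i).
Its case $\cK=\{1\}$ concerns the capacity.

\begin{corollary}[Classical capacity]\label{cor:capacity}
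For every $q\in[0,1)$ and $\Delta>0$, some ladder GADC satisfies
\begin{align}
 C(\cA_{\Gamma,q})\geq\chi(\cA_{\Gamma,q})+\Delta.
\end{align}
\end{corollary}

The orders above one govern communication beyond capacity.
Write the best success probability for $2^{nr}$ messages as
$2^{-nE_{\rm sc}(r)+o(n)}$, and define $E_{\rm sc}^{\rm prod}(r)$ in the same
way for product codewords.
By Mosonyi and Ogawa~\cite{MO17} and Cheng and
Tomamichel~\cite[Theorem~5]{CT26}, respectively,
\begin{align}
 E_{\rm sc}^{\rm prod}(r)
 &=\sup_{\alpha>1}\frac{\alpha-1}{\alpha}\bigl[r-\hol(\cN)\bigr],
 \nonumber\\
 E_{\rm sc}(r)
 &=\sup_{\alpha>1}\frac{\alpha-1}{\alpha}
 \Bigl[r-\lim_{n\to\infty}\frac1n\hol(\cN^{\otimes n})\Bigr].
 \label{eq:exponents}
\end{align}
Both parts of Theorem~\ref{thm:main} are thus visible in a single channel.

\begin{corollary}[Strong-converse exponent]\label{cor:exponent}
For every $q\in[0,1)$, $\Delta>0$, and integer $m\geq2$, there are a ladder
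GADC $\cA_{\Gamma,q}$ and rates
$C(\cA_{\Gamma,q})\leq r_1<r_2'<r_2<\cdots<r_m'<r_m$ such that
\begin{align}
 E_{\rm sc}(r_j)\leq E_{\rm sc}^{\rm prod}(r_j)-\Delta,
 \qquad
 E_{\rm sc}(r_j')=E_{\rm sc}^{\rm prod}(r_j').
\end{align}
\end{corollary}

Two features of~\eqref{eq:generator} stand in the way of the usual
counterexamples.
Covariance under a nondegenerate Hamiltonian makes the Kraus operators
weighted shifts, so random unitaries and general permutations are unavailable.
In addition, the weights are nonnegative.
By part~(ii), no construction that also works at order two can succeed.

We first allow signs and obtain an unbounded entropy gap for shifts
(Proposition~\ref{prop:signed}).
The central step then moves the signs from the channel to its input
(Theorem~\ref{thm:removal}).
It uses a nonnegative test channel whose output entropy is minimized only by
states with a sign that no phase symmetry can remove.
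A dissipative clock finally turns the resulting channel into a time-homogeneous
relaxation.

The construction needs many levels, jumps over many levels, and finely chosen
rates.
It does not settle nearest-neighbour cascades or infinite temperature ($q=1$).

\section{Preliminaries}

Systems are finite dimensional, $\log$ has base two, and $\|\cdot\|_p$ is the
Schatten norm. Orders $\alpha$ lie in $[1,\infty)$.

\paragraph{R\'enyi information and output entropy.}
For $\alpha>1$, put $u=(\alpha-1)/\alpha$ and define, as in~\cite{WWY14,MO17},
\begin{align}
 \widetilde D_\alpha(\omega\|\sigma)
 =\frac1u\log\|\sigma^{-u/2}\omega\sigma^{-u/2}\|_\alpha,
 \qquad
 \hol(\cN)=\inf_{\sigma>0}\max_\rho\widetilde D_\alpha(\cN(\rho)\|\sigma),
 \label{eq:radius}
\end{align}
where $\rho$ and $\sigma$ are states.
At $\alpha=1$ we use the relative entropy.
The divergence is nondecreasing in $\alpha$, nonincreasing in $\sigma$,
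quasi-convex in each argument, and monotone under channels~\cite{Bei13,FL13}.
Hence $\hol$ is nondecreasing in $\alpha$ and cannot increase under pre- or
post-processing.
It is also superadditive under tensor products~\cite{Bei13}.
The continuity properties that we need are in Lemma~\ref{lem:continuity}.

Let $S_\alpha(\rho)=\frac1{1-\alpha}\log\Tr\rho^\alpha$, with $S_1$ the von
Neumann entropy. For a channel $\Phi$, set
\begin{align}
 \Smin(\Phi)=\min_\rho S_\alpha(\Phi(\rho)),
 \qquad
 \delta_\alpha(\Phi)=2\Smin(\Phi)-\Smin(\Phi^{\otimes2}).
\end{align}
A \emph{minimizer} is any input state attaining $\Smin(\Phi)$.
In fixed dimensions both quantities are jointly continuous in $(\alpha,\Phi)$.
The gap $\delta_\alpha$ is unchanged by an output isometry or by appending a
fixed state.
Since $S_\alpha$ is quasi-concave, some minimizer is pure.
On pure inputs, $\Phi$ and its complementary channel $\Phi^c$ have the same
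nonzero output spectrum, so $\Smin(\Phi^c)=\Smin(\Phi)$.

\paragraph{Shift channels.}
Label the input and output bases by finite sets $X,Y\subset\ZZ^D$.
A \emph{shift channel} has Kraus operators
\begin{align}
 K_j=\sum_{x\in X}w_j(x)\ketbra{x-a_j}{x},
 \qquad a_j\in\ZZ^D,\quad w_j(x)\in\mathbb R,
 \label{eq:shift}
\end{align}
where $w_j(x)=0$ unless $x\in X$ and $x-a_j\in Y$.
The shifts $a_j$ may coincide.
The channel is \emph{nonnegative} if all $w_j(x)\geq0$.
Every shift channel is covariant under the phases
$U_\theta\ket x=e^{i\theta\cdot x}\ket x$, $\theta\in\mathbb R^D$.

Each new register receives its own coordinates, and labels are padded with
zeros.
With this convention, shift channels and nonnegative shift channels are both
closed under tensor products, appending a diagonal state, and mixtures with a
classical flag.
They are also closed under direct sums, in which the summand is measured and
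recorded.
Replacing the input by a diagonal state is a nonnegative shift channel, because
each matrix unit is a weighted shift.

\section{Superadditivity of Holevo R\'enyi information}

The proof of Theorem~\ref{thm:main}(i) has four stages.
We construct signed shift channels with large $\delta_\alpha$, remove their
signs, pass to $\hol$ on all of $\cK$, and realize the result on a ladder.

\subsection{Signed shifts}

\begin{proposition}[Gap with signs]\label{prop:signed}
For every $\alpha\geq1$, the gap $\delta_\alpha$ is unbounded on shift channels.
\end{proposition}

Without the shift constraint, arbitrarily large gaps are
known~\cite{Wan26,CLW26,ZCW26}.
We follow the scheme of~\cite{HW08,Has09,ASW11}: the Kraus images of every
one-copy input are nearly orthogonal, whereas some Kraus images of a maximally
entangled input nearly coincide.
Here the coincidence is between a jump in the first copy and the same jump in
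the second.

\begin{proof}
We construct shift channels $\Lambda_k$ such that every fixed channel $\Phi$
satisfies
\begin{align}
 \liminf_{k\to\infty}\delta_\alpha(\Lambda_k\otimes\Phi)
 \geq\delta_\alpha(\Phi)+\tfrac12.
 \label{eq:half}
\end{align}
Iteration, starting from a one-dimensional channel, then proves the claim.

Let $B=k^4$, $I_+=\{B+1,\ldots,2B\}$, and $X=I_+\cup(-I_+)$.
For $0\leq j\leq k$, let $a_j=(2k+1)j^2+j\leq4k^3$ and define isometries
\begin{align}
 V_j\ket x=\epsilon_j(x)\ket{x-a_j},\qquad x\in X.
 \label{eq:isometries}
\end{align}
Take $\epsilon_0\equiv1$.
For $j\geq1$, choose independent uniform signs $\epsilon_j(x)$ for $x>0$, and
set $\epsilon_j(-x)=\epsilon_j(x+a_j)$ for $x\in I_+$.
On each half of $X$ the signs are independent, and the two halves have disjoint
images.
Apply Lemma~\ref{lem:random} (Appendix~\ref{app:random}) to both halves.
For large $k$, we can then fix the signs so that
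\begin{align}
 \sum_{i\ne j}|\langle V_i\psi,V_j\psi\rangle|^2\leq\log^8k
 \qquad\text{for every unit vector }\psi.
 \label{eq:gram}
\end{align}
Set $z=1+k^{1-1/\alpha}$, $p_0=1/z$, and $p_j=k^{-1/\alpha}/z$ for $j\geq1$.
Write $P=\operatorname{diag}(p_j)$ and
$\Lambda_k(\rho)=\sum_jp_jV_j\rho V_j^\dagger$.
Note that $z^\alpha\Tr P^\alpha=2$.

\emph{Step 1: One copy.}
For a pure input $\psi$, the complementary output is
\begin{align}
 (\Lambda_k^c\otimes\Phi^c)(\psi)=P\otimes\omega+E,
 \qquad E=(P^{1/2}\otimes I)\,G\,(P^{1/2}\otimes I).
\end{align}
Here $\omega$ is an output of $\Phi^c$, and $G$ has zero diagonal blocks.
Expanding the second factor in matrix units and using~\eqref{eq:gram} gives
$\|G\|_2=O(\log^4k)$, with a constant depending only on $\Phi$.
The part of $G$ in block row and column $0$ has bounded rank, and the rest has
rank $O(k)$. Therefore
\begin{align}
 z\|E\|_\alpha
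 \leq O(\log^4k)\Bigl[k^{-\frac1{2\alpha}}
 +k^{-\frac1\alpha}\max\{1,k^{\frac1\alpha-\frac12}\}\Bigr]
 =O\bigl(k^{-\frac1{2\alpha}}\log^4k\bigr).
\end{align}
In contrast, $z\|P\otimes\omega\|_\alpha=2^{1/\alpha}\|\omega\|_\alpha$ is
bounded away from zero.
For $\alpha>1$, the term $E$ thus changes the entropy by $o(1)$, uniformly in
$\psi$.
For $\alpha=1$, Fannes' inequality in dimension $O(k)$ gives the same
conclusion. Hence
\begin{align}
 \Smin(\Lambda_k\otimes\Phi)\geq S_\alpha(P)+\Smin(\Phi)-o(1).
 \label{eq:one-copy}
\end{align}

\emph{Step 2: Two copies.}
Let $\ket\Omega=B^{-1/2}\sum_{x\in I_+}\ket{x,-x}$.
Its output is the mixture of the unit vectors $v_{ij}=(V_i\otimes V_j)\Omega$
with weights $p_ip_j$.
The rule for $\epsilon_j(-x)$ gives
$\langle v_{0j},v_{j0}\rangle=1-a_j/B\geq1-4/k$.
For each $j\geq1$, replace these two terms by the spectral decomposition of
their sum. The new weights are $p_0p_j(2-a_j/B)$ and $p_0p_ja_j/B$.

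The entropy of a mixture of pure states is at most that of its weights.
For $\alpha>1$, it follows that
\begin{align}
 2S_\alpha(P)-S_\alpha(\Lambda_k^{\otimes2}(\Omega))
 \geq\frac1{\alpha-1}\log\frac{2+(2-4/k)^\alpha}{4}
 \geq\frac12-o(1),
\end{align}
since $2+2^\alpha\geq4\cdot2^{(\alpha-1)/2}$.
For $\alpha=1$, the replaced pairs have total weight $1/2$, and each loses
$1-o(1)$ bits. The bound $1/2-o(1)$ therefore holds here too.
Tensoring $\Omega$ with a minimizer of $\Phi^{\otimes2}$ and
using~\eqref{eq:one-copy} proves~\eqref{eq:half}.
\end{proof}

\subsection{Removal of the signs}

Call a two-qubit state a \emph{sign state} if it has the form
\begin{align}
 \frac12\sum_{y,z\in\{0,1\}}(-1)^{yz}e^{i(\theta y+\theta'z)}\ket{y,z}.
 \label{eq:sign-state}
\end{align}
The next lemma singles out these states with a nonnegative channel.
It is the only step that uses the restriction on the order.

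\begin{lemma}[A test for signs]\label{lem:test}
Let $\alpha\in[1,\infty)\setminus\{2,3,\ldots\}$.
For all small $\varepsilon>0$, there is an entanglement-breaking nonnegative
shift channel $\cC_\varepsilon$ with input labels $\{0,1\}^2$ all of whose
minimizers are pure.
Their distance from the set of sign states tends uniformly to zero as
$\varepsilon\to0$.
\end{lemma}

The output of the test contains a cyclic matrix, whose spectrum depends on the
product of the phases around the cycle.
For a suitable cycle length, a negative product is favoured.
This is an instance of the failure of the Hardy--Littlewood majorant property in
Schatten classes, found by Peller and studied by Simon~\cite{Sim81}.

\begin{proof}
Let $f(t)=(t^\alpha-t)/(\alpha-1)$, or $f(t)=t\ln t$ if $\alpha=1$.
With $\kappa=\lfloor\alpha\rfloor+2\geq3$,
\begin{align}
 f^{(\kappa)}(t)=\alpha t^{\alpha-\kappa}\prod_{i=2}^{\kappa-1}(\alpha-i)<0
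 \qquad(t>0),
 \label{eq:derivative}
\end{align}
because the last factor is negative and the others are positive.

\emph{Step 1: The channel.}
We draw a graph in $\ZZ^2$.
Each edge $e=(b,b')$ carries a weight $\varepsilon_e$ and a pair $(x,x')$ of
input labels with $x-x'=b-b'$.
Take six isolated edges of weight $\varepsilon$, one for each unordered pair of
distinct labels.
Add a disjoint cycle of length $\kappa$ with edges of weight $\varepsilon^2$.
Its vertices are
\[
 (0,0),(1,0),\ldots,(h,0),(h,1),(h-1,1),\ldots,
\]
ending at $(0,1)$ if $\kappa=2h+2$ and at $(1,1)$ if $\kappa=2h+1$.
Suitably oriented, its horizontal, vertical, and diagonal edges carry $(10,00)$,
$(11,10)$, and $(11,00)$, respectively.
The only exception is the first horizontal edge, which carries $(11,01)$.

On the $v=\kappa+12$ vertices, define
\begin{align}
 \cC_\varepsilon(\rho)=\frac{I\Tr\rho+A(\rho)}{v},
 \qquad
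 A(\rho)=\sum_e\varepsilon_e
 \bigl(\rho_{xx'}\ketbra b{b'}+\rho_{x'x}\ketbra{b'}b\bigr).
\end{align}
For $\varepsilon\leq1/2$ this is a nonnegative shift channel.
Its Kraus operators are
$\sqrt{\varepsilon_e/v}\,(\ketbra bx+\ketbra{b'}{x'})$, together with
nonnegative multiples of matrix units that complete the diagonal.
For small $\varepsilon$, its Choi state lies in the separable neighbourhood of
the maximally mixed state~\cite{ZHSL98}, so the channel is entanglement breaking.

\emph{Step 2: Moduli.}
The minimizers are the maximizers of the convex function
\begin{align}
 \rho\longmapsto\Tr f(I+A(\rho))
 =\frac{\alpha\varepsilon^2}{2}\Bigl(\Tr\rho^2-\sum_x\rho_{xx}^2\Bigr)
 +O(\varepsilon^3).
\end{align}
The bracket is largest exactly at the pure states with uniform diagonal.
All minimizers therefore approach this set.
By convexity, every unit vector in the support of a minimizer is again a
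minimizer.
A support of dimension at least two contains a unit vector with a zero
coordinate.
So, for small $\varepsilon$, every minimizer is a pure state $\phi$ with nonzero
coordinates.

\emph{Step 3: Phase.}
By covariance, assume $\phi_{00},\phi_{10},\phi_{11}>0$, and let $\varphi$ be
the phase of $\phi_{01}$. We vary only $\varphi$.
The blocks of $I+A$ belonging to isolated edges keep their spectra.
The cycle block has characteristic polynomial $Q(\lambda)-t$, where
$t=2\mu\cos\varphi$.
Here $Q$ is independent of $\varphi$, and $\mu>0$ is the product of the moduli
of the entries along the cycle.

For $|t|<2\mu$, the roots $\lambda_1,\ldots,\lambda_\kappa$ are simple.
Indeed, a small change of $t$ would otherwise produce a nonreal root, whereas
the block is Hermitian. Consequently
\begin{align}
 \frac{\mathrm d}{\mathrm dt}\sum_if(\lambda_i)
 =\sum_i\frac{f'(\lambda_i)}{\prod_{l\ne i}(\lambda_i-\lambda_l)}
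 =\frac{f^{(\kappa)}(\xi)}{(\kappa-1)!}<0
\end{align}
for some $\xi>0$, by the mean value theorem for divided differences
and~\eqref{eq:derivative}.
Every minimizer thus has $\varphi=\pi$.
With uniform moduli, this is the state~\eqref{eq:sign-state} at $\theta=0$,
$\theta'=\pi$.
\end{proof}

\begin{theorem}[Sign removal]\label{thm:removal}
Let $\alpha\in[1,\infty)\setminus\{2,3,\ldots\}$.
For every shift channel $\Lambda$ and every $\eta>0$, there is a nonnegative
shift channel $\cT$ with $\delta_\alpha(\cT)\geq\delta_\alpha(\Lambda)-\eta$.
\end{theorem}

A nonnegative channel can consume sign states to reproduce $\Lambda$, by a form
of gate teleportation~\cite{GC99}.
The difficulty is to make the sender provide them.
Shor's channel extension~\cite{Sho04} imposes a large linear penalty on the
input.
Under our covariance, however, a linear penalty sees only populations.
The test of Lemma~\ref{lem:test} sees signs, but its penalty is tiny.
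We amplify it by taking many auxiliary registers, consuming a random one, and
testing all its predecessors.

\begin{proof}
Let $\Lambda$ act on $A$, with Kraus operators $K_1,\ldots,K_J$ as
in~\eqref{eq:shift}.
Let $R$ consist of $J$ pairs of qubits, with basis $\ket{y,z}$,
$y,z\in\{0,1\}^J$.

\emph{Step 1: Consuming sign states.}
For an output label $b$, define $\zeta(b)\in\{0,1\}^J$ by $\zeta(b)_j=1$ exactly
when $w_j(b+a_j)<0$.
Let $e_j$ be the $j$th unit vector, and let $\oplus$ denote addition modulo two.
For $c,c'\in\{0,1\}^J$, set
\begin{align}
 \widehat K_{j,c,c'}=\sum_x|w_j(x)|\,\ketbra{b,y,c,c'}{x,y,z},
 \qquad b=x-a_j,\quad y=c\oplus\zeta(b),\quad z=c'\oplus e_j.
\end{align}
This operator sends the label $(x,y,z,0,0)$ to $(x-a_j,y,0,c,c')$, so its shift
depends only on $(j,c,c')$.
For each $j$, every input label occurs for exactly one pair $(c,c')$.
The operators therefore define a nonnegative shift channel $\cP$ on $AR$.
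Write $\cP_\phi=\cP(\,\cdot\otimes\phi)$.

Let $\phi$ be a product of $J$ sign states, with phase vectors $\theta,\theta'$.
Since $y\cdot z\equiv y\cdot c'+c_j+\zeta(b)_j\pmod2$, we have, up to a phase
depending only on $(j,c,c')$,
\begin{align}
 \widehat K_{j,c,c'}\ket\psi\ket\phi=2^{-J}W_{c,c'}K_j\ket\psi,
 \qquad
 W_{c,c'}\ket b=(-1)^{y\cdot c'}e^{i\theta\cdot y}\ket{b,y,c,c'}.
\end{align}
The $W_{c,c'}$ are isometries with orthogonal ranges.
Thus $\cP_\phi$ equals $\Lambda(\cdot)\otimes I/4^J$ up to an output isometry,
and $\delta_\alpha(\cP_\phi)=\delta_\alpha(\Lambda)$.

\emph{Step 2: Sequential testing.}
Put $\cC=\cC_\varepsilon^{\otimes J}$.
By Lemma~\ref{lem:king} (Appendix~\ref{app:standard}), each two-qubit marginal of
a minimizer of $\cC$ is a minimizer of $\cC_\varepsilon$.
The minimizers of $\cC$ are therefore products of pure minimizers.
By Lemma~\ref{lem:test} and continuity, we can fix $\varepsilon$ so that
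\begin{align}
 \delta_\alpha(\cP_\phi)\geq\delta_\alpha(\Lambda)-\eta/2
 \qquad\text{for every minimizer $\phi$ of $\cC$.}
 \label{eq:program}
\end{align}
Among these minimizers, choose $\phi$ with the least value of
$s=\Smin(\cP_\phi)$.

Let $h=\Smin(\cC)$, and let $\mathcal E$ replace its input by a diagonal state
with $S_\alpha=h$.
On $AR_1\cdots R_m$, define the nonnegative shift channel
\begin{align}
 \cT_m=\frac1m\sum_{i=1}^m
 \cC_{R_1}\otimes\cdots\otimes\cC_{R_{i-1}}\otimes\cP_{AR_i}\otimes
 \mathcal E_{R_{i+1}}\otimes\cdots\otimes\mathcal E_{R_m}\otimes\ketbra ii,
\end{align}
and set $s_m=\Smin(\cT_m)-\log m-(m-1)h$.
If every $R_i$ holds $\phi$, then up to an output isometry $\cT_m$ applies
$\cP_\phi$ and appends a fixed state of entropy $\log m+(m-1)h$.
Using such inputs for one and for two copies gives
\begin{align}
 s_m\leq s,\qquad
 \delta_\alpha(\cT_m)\geq\delta_\alpha(\cP_\phi)-2(s-s_m).
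 \label{eq:honest}
\end{align}
By~\eqref{eq:program}, it remains to show that $s_m\to s$.

\emph{Step 3: Arbitrary inputs.}
Let $g(t)=-2^{(1-\alpha)t}$ for $\alpha>1$, and $g(t)=t$ for $\alpha=1$.
In both cases $g$ is strictly increasing.
Let $\rho$ be a minimizer of $\cT_m$, with $m\geq2$, and write
\[
 t=S_\alpha(\cP(\rho_{AR_1}))\geq0,\qquad
 e=S_\alpha(\cC(\rho_{R_1}))-h\geq0.
\]
The branch $i=1$ has probability $1/m$ and entropy $t+(m-1)h$.
The other branches together form $\cC\otimes\cT_{m-1}$.
By Lemma~\ref{lem:king}, their entropy is at least
$s_{m-1}+e+\log(m-1)+(m-1)h$.
The two parts have orthogonal supports, so
\begin{align}
 m\,g(s_m)\geq g(t)+(m-1)\,g(s_{m-1}+e).
 \label{eq:recursion}
\end{align}
Since $s_1\geq0$, induction gives $s_m\in[0,s]$.

If $e=0$, then $\rho_{R_1}$ is a pure minimizer of $\cC$.
In this case $\rho_{AR_1}$ is a product state and $t\geq s$.
Fix $\eta'>0$.
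By compactness of the state space of $AR$, there is $e_0>0$, independent of $m$,
such that $e\leq e_0$ implies $t\geq s-\eta'$.
If instead $e>e_0$, then
\[
 g(s_{m-1}+e)-g(s_{m-1})\geq\min_{0\leq x\leq s}[g(x+e_0)-g(x)]>0.
\]
For large $m$, this increment multiplied by $m-1$ exceeds $g(s)-g(0)$.
In either case, \eqref{eq:recursion} yields
\begin{align}
 m\,g(s_m)-(m-1)\,g(s_{m-1})\geq g(s-\eta')
\end{align}
for all large $m$.
Summing gives $\liminf s_m\geq s-\eta'$, and $\eta'$ is arbitrary.
\end{proof}

\subsection{From output entropy to Holevo information}

\begin{proposition}[Uniform Holevo gap]\label{prop:holevo}
Let $\cK$ and $\Delta$ be as in Theorem~\ref{thm:main}(i).
There is a nonnegative shift channel $\Psi$ with pairwise distinct shifts such
that $\hol(\Psi^{\otimes2})\geq2\hol(\Psi)+\Delta$ for all $\alpha\in\cK$.
\end{proposition}

We combine channels for different orders in a direct sum, a device used for
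additivity problems in~\cite{FW07}.
We then separate the shifts and adapt Shor's covariant extension~\cite{Sho04},
with translations in place of Weyl operators.

\begin{proof}
\emph{Step 1: All orders at once.}
Proposition~\ref{prop:signed}, Theorem~\ref{thm:removal}, and compactness provide
finitely many nonnegative shift channels $\Phi_i$ with
$\max_i\delta_\alpha(\Phi_i)\geq\Delta+3$ on $\cK$.

For real $b,n>0$, take the diagonal state with one eigenvalue $2^{-n}$ and
$\lceil2^{bn}\rceil$ further equal eigenvalues.
As $n\to\infty$, its entropy divided by $n$ tends to $\min\{b,v\}$, where
$v=\alpha/(\alpha-1)$ and $v=\infty$ at $\alpha=1$.
The entropies are monotone in $\alpha$ and the limit is continuous, so the
convergence is uniform on $[1,\max\cK]$.
The limits span the piecewise linear functions of $v$ that are eventually
constant. These are dense in the continuous functions of $\alpha$ on this
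interval.

Rescaling $n$ and taking tensor products, we obtain for all large $n$ diagonal
states $\tau_i^\pm$ with
\begin{align}
 \bigl|S_\alpha(\tau_i^+)-S_\alpha(\tau_i^-)-n\,\delta_\alpha(\Phi_i)\bigr|
 \leq n/4\qquad(\alpha\in\cK).
\end{align}
Take $n\geq2\max_iS_1^{\min}(\Phi_i)$.
Append $\tau_i^-\otimes\bigotimes_{l\ne i}\tau_l^+$ to the output of $\Phi_i$,
and let $\Phi$ be the direct sum of the resulting channels.
Up to a term independent of $i$, the minimum output entropy of the $i$th summand
lies in $-n\delta_\alpha(\Phi_i)+[-n/4,3n/4]$.
By quasi-concavity, $\Smin(\Phi)$ is attained in a single summand $i$.
This summand has $\delta_\alpha(\Phi_i)\geq\max_l\delta_\alpha(\Phi_l)-1$.
Using it in both copies gives $\delta_\alpha(\Phi)\geq\Delta+2$ on $\cK$.

\emph{Step 2: Distinct shifts.}
Let $K_1,\ldots,K_J$ be the Kraus operators of $\Phi$.
Add an input register with labels $1,\ldots,T$, and let $\Phi'$ have Kraus
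operators $K_j\otimes\sum_t\ketbra{t-j}{t}$.
Their shifts $(a_j,j)$ are distinct.
A Fourier transform in $t$ shows that every output of $(\Phi')^c$ is a mixture
of outputs of $\Phi^c$ conjugated by the unitaries
$\operatorname{diag}(e^{ij\theta})_j$.
Hence $\Smin(\Phi')\geq\Smin(\Phi)$.

If the new register is in the uniform superposition, the $(j,j')$ entry of the
complementary output is that of $\Phi^c$ multiplied by $1-|j-j'|/T$, for
$T\geq J$.
The resulting channel tends to $\Phi^c$ in fixed dimensions.
For large $T$, therefore, $\delta_\alpha(\Phi')\geq\Delta+1$ on $\cK$.

\emph{Step 3: Translations.}
Now write $\Phi'$ in the form~\eqref{eq:shift}, and let $Q\subset\ZZ^D$ be a
large cube. Define $\Psi$ by the Kraus operators
\[
 \sum_xw_j(x)\ketbra{x-a_j+t}{x,t},\qquad 1\leq j\leq J,\quad t\in Q.
\]
Their shifts $(a_j-t,t)$ are distinct.
Every output is a mixture of translated outputs of $\Phi'$.
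The maximally mixed reference on $Y+Q$ gives
\begin{align}
 \hol(\Psi)\leq\log|Y+Q|-\Smin(\Phi').
\end{align}

Let $\omega$ be an output of $(\Phi')^{\otimes2}$ of least entropy.
Embed the labels in a large discrete torus, so that the translations $S_t$ are
unitary.
For $W=S_tU_\theta$ with $t\in Q\times Q$, the state $W\omega W^\dagger$ is an
output of $\Psi^{\otimes2}$.
Given a reference $\sigma$, the uniform average $\bar\sigma$ of
$W^\dagger\sigma W$ over $t$ and $\theta$ is diagonal, with entries at most
$|Q|^{-2}$.
Quasi-convexity and monotonicity in the reference give
\begin{align}
 \max_W\widetilde D_\alpha(W\omega W^\dagger\|\sigma)
 \geq\widetilde D_\alpha(\omega\|\bar\sigma)
 \geq2\log|Q|-S_\alpha(\omega).
\end{align}
Thus
$\hol(\Psi^{\otimes2})-2\hol(\Psi)\geq\delta_\alpha(\Phi')-2\log(|Y+Q|/|Q|)$.
The last term vanishes as $Q$ grows.
\end{proof}

\subsection{Realization by thermal relaxation}

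In a semigroup, every output level is also an input level.
If the outputs of $\Psi$ were stable, the sender could use them directly and
avoid the noise.
We prevent this with a timer, in the spirit of~\cite{KWE13}, under which such
inputs are erased before they are read.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take $\Psi$ from Proposition~\ref{prop:holevo} with gap $\Delta+11$.
Let $X,Y\subset\ZZ^D$ be its label sets.

\emph{Step 1: A clock at zero temperature.}
Let $M$ be large and even.
Take basis vectors $\ket{x,c}$ for $x\in X$ and $2M<c\leq4M$, vectors $\ket{y,c}$
for $y\in Y$ and $1\leq c\leq2M$, and a sink $\ket{y_0,0}$ with $y_0\in Y$.
For $1\leq c\leq4M$, use the jump operators
\begin{align}
 \sqrt{3M}\;K\otimes\ketbra{c-1}{c}.
 \label{eq:jumps}
\end{align}
At $c=2M+1$, $K$ runs over the Kraus operators of $\Psi$.
At $c=1$, it runs over $\ketbra{y_0}{y}$ with $y\in Y$.
Otherwise $K=I$.
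Let $\cN_M$ be the evolution for unit time.

Coherences between different clock values decay at rate at least $3M/2$ and do
not feed the diagonal blocks.
On the diagonal blocks, the clock moves from $c$ to $c'=\max\{c-Z,0\}$, where $Z$
is Poisson with mean $3M$.
Let $\cB_M$ be obtained by discarding the coherences and conditioning $Z$ on
$2M\leq Z\leq7M/2$.
Then $\|\cN_M-\cB_M\|_\diamond$ is exponentially small in $M$, while the
dimension is $O(M)$.
From now on, $Z$ denotes the conditioned variable.

If $c'>0$, then $c>2M\geq c'$, and $\cB_M$ has applied $\Psi$ exactly once.
If $c'=0$, its output is the sink.
Thus $\cB_M$ arises by pre- and post-processing from $\Psi\otimes\cW$, where
$\cW$ is the classical channel $c\mapsto c'$.
On inputs with $c>7M/2$, it equals $\Psi\otimes\cW'$, where $\cW'$ is the
corresponding restriction of $\cW$.

\emph{Step 2: Information carried by the clock.}
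Stirling's formula gives $\max_z\Pr[Z=z]\leq(1+o(1))/\sqrt{6\pi M}$.
For large $M$, it follows that
\[
 \sum_{c'}\max_c\cW(c'|c)\leq1+2M\max_z\Pr[Z=z]\leq\sqrt M.
\]
All outputs of $\cW$ are therefore dominated by $\sqrt M$ times one probability
distribution.
Outputs of $\Psi\otimes\cW$ are mixtures of product outputs, so a product
reference gives $\hol(\cB_M)\leq\hol(\Psi)+\frac12\log M$.

Conversely, the uniform input to $\cW'$ and the maximum-entropy bound for
integer variables give
\[
 \chi(\cW')\geq\log\frac M2
 -\frac12\log\Bigl(2\pi e\bigl(\operatorname{Var}Z+\tfrac1{12}\bigr)\Bigr)
 \geq\frac12\log M-4
\]
for large $M$, since $\operatorname{Var}Z\leq(3+o(1))M$.
Using superadditivity, $\hol\geq\chi$, and Lemma~\ref{lem:continuity}, we obtain
for each $\alpha\geq1$
\begin{align}
 \hol(\cN_M)-\tfrac12\log M&\leq\hol(\Psi)+o(1),\nonumber\\
 \hol(\cN_M^{\otimes2})-\log M&\geq\hol(\Psi^{\otimes2})-8-o(1).
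\end{align}
The left sides are monotone in $\alpha$, and $\hol(\Psi)$ and
$\hol(\Psi^{\otimes2})$ are continuous.
Checking a fine finite grid of orders therefore makes both bounds uniform on
$[1,\max\cK]$. Fix $M$ so that
\begin{align}
 \hol(\cN_M^{\otimes2})\geq2\hol(\cN_M)+\Delta+\tfrac52\qquad(\alpha\in\cK).
 \label{eq:clock-gap}
\end{align}

\emph{Step 3: The ladder and the temperature.}
Give each basis vector $\ket{x,c}$ the label $(x,c^2)\in\ZZ^{D+1}$.
The operators~\eqref{eq:jumps} are then nonnegative weighted shifts.
Their shifts are pairwise distinct and have last coordinate $2c-1>0$.
For a large integer $b$, the functional $\lambda(x)=\sum_ib^ix_i$ is injective on
the labels, and is injective and positive on the shifts.

Place the vector with label $x$ at level $G(\lambda(x)+n_0)$.
Here $n_0$ makes all these levels positive, and $G$ is a large integer.
Call these levels \emph{active}, and let $d-1$ be the highest one.
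The operators~\eqref{eq:jumps} now lower the energy by distinct amounts
$\ell\geq G$, and their squared entries define rates $\Gamma_{n,\ell}$.
Call the remaining levels, including $0$, \emph{idle}.
Set $\Gamma_{n,n}=\gamma$ for every idle $n\geq1$, and let all other rates vanish.

Every $L_\ell$ commutes with the projection onto the active levels.
The two diagonal blocks therefore evolve separately, by channels $\cA_{\rm act}$
and $\cA_{\rm idle}$.
The upward jumps on the active block have weight $O(q^G)$, so
$\cA_{\rm act}\to\cN_M$ as $G\to\infty$.
Fix $G$ so that $\cA_{\rm act}$ satisfies~\eqref{eq:clock-gap} with $9/4$ in
place of $5/2$.
On the idle block, all coherences decay, and the populations follow a Markov
chain in which every level leads to $0$.
Thus $\cA_{\rm idle}$ tends to a constant channel as $\gamma\to\infty$.
Fix $\gamma$ so that $\hol(\cA_{\rm idle})\leq1/8$ on $\cK$.

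For $A\geq0$ and complementary projections $\Pi_1,\Pi_2$, the identity
$A=\sum_iA^{1/2}\Pi_iA^{1/2}$ gives
$\|A\|_\alpha\leq\sum_i\|\Pi_iA\Pi_i\|_\alpha$.
Apply this in~\eqref{eq:radius} with references
$\frac12(\sigma_{\rm act}\oplus\sigma_{\rm idle})$, and let $\alpha\to1^+$ for
order one. We find
\begin{align}
 \hol(\cA_{\Gamma,q})
 \leq1+\max\{\hol(\cA_{\rm act}),\hol(\cA_{\rm idle})\}
 \leq\hol(\cA_{\rm act})+\tfrac98.
\end{align}
Restricting the inputs gives
$\hol(\cA_{\Gamma,q}^{\otimes2})\geq\hol(\cA_{\rm act}^{\otimes2})$.
This proves~\eqref{eq:main}.

\emph{Step 4: Integer orders.}
Let $\Gamma$ now be arbitrary.
The operators $L_\ell^\dagger L_\ell$ and $L_\ell L_\ell^\dagger$ are diagonal.
In the basis of matrix units, $\cL$ is thus a real matrix with nonnegative
off-diagonal entries, and $e^{\cL}$ is entrywise nonnegative.
This property persists when the output is sandwiched by a positive diagonal
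matrix.

By~\cite[Theorem~3]{KNR05}, the maximum output $\alpha$-norm is multiplicative at
integer $\alpha$ for two completely positive maps, provided one of them is
entrywise nonnegative.
Covariance and quasi-convexity allow us to take the reference
in~\eqref{eq:radius} to commute with $H$, and hence to be diagonal.
Its $n$th tensor power gives
$\hol(\cA_{\Gamma,q}^{\otimes n})\leq n\hol(\cA_{\Gamma,q})$.
Superadditivity gives the reverse inequality.
\end{proof}

The last argument works at any order $\alpha>1$ at which the diagonally
sandwiched norms are multiplicative.
Part~(i) therefore shows that the multiplicativity theorem
of~\cite[Theorem~4]{Fan26} fails for ladder GADCs at every noninteger $p>1$.

\begin{proof}[Proof of Corollary~\ref{cor:capacity}]
Apply Theorem~\ref{thm:main}(i) with $\cK=\{1\}$ and gap $2\Delta$.
By~\eqref{eq:hsw} and superadditivity,
$C(\cN)\geq\frac12\chi(\cN^{\otimes2})$.
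\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:exponent}]
Take $\cA$ from Theorem~\ref{thm:main}(i) with
$\cK=\{\frac32,\frac52,\ldots,m+\frac12\}$ and gap $6\Delta$.
For $u=u_\alpha=(\alpha-1)/\alpha\in(0,1)$, put
\[
 F(u)=u\,\hol(\cA),\qquad
 F_\infty(u)=u\lim_{n\to\infty}\tfrac1n\hol(\cA^{\otimes n}).
\]
For a fixed ensemble, $u$ times the sandwiched R\'enyi information is convex in
$u$~\cite{CGH22}.
The radius $\hol$ is the supremum of this information over ensembles~\cite{MO17},
so $F$ and $F_\infty$ are convex.
By~\eqref{eq:exponents}, their Legendre transforms are $E_{\rm sc}^{\rm prod}$
and $E_{\rm sc}$.

We have $F_\infty\geq F$, with equality at $u_j$ for integers $j\geq2$.
For $1\leq j\leq m$, the difference at $u_{j+1/2}\geq1/3$ is at least $\Delta$.
Let $r_j$ be a subgradient of $F_\infty$ at $u=u_{j+1/2}$. Then
\[
 E_{\rm sc}(r_j)=ur_j-F_\infty(u)\leq ur_j-F(u)-\Delta
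 \leq E_{\rm sc}^{\rm prod}(r_j)-\Delta.
\]
Let $r_j'$ be a subgradient of $F$ at $u_j$.
It is also a subgradient of $F_\infty$ there, so both exponents equal
$u_jr_j'-F(u_j)$.
Subgradients of $F_\infty$ are nondecreasing, which orders the rates.
Consecutive rates differ, because the two conclusions exclude each other.
Finally, $F_\infty(0^+)=0$ gives $r_1\geq3F_\infty(1/3)\geq C(\cA)$.
\end{proof}

\appendix
\section{Near orthogonality of randomly signed shifts}\label{app:random}

We prove the estimate used in~\eqref{eq:gram}.
The reduction to vectors of constant modulus is a standard method for random
signings; compare~\cite{BL06}.

\begin{lemma}[Random signs]\label{lem:random}
Let $X$ be an interval of $B=k^4$ integers, and let $a_j=(2k+1)j^2+j$.
Define $V_0,\ldots,V_k$ by~\eqref{eq:isometries}, with $\epsilon_0\equiv1$ and all
other signs independent and uniform.
Then~\eqref{eq:gram} holds with probability tending to one as $k\to\infty$.
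\end{lemma}

\begin{proof}
Multiplying all $\epsilon_j(x)$ by a common random sign depending on $x$ only
relabels the vectors $\psi$.
We may therefore take $\epsilon_0$ to be random and independent as well.
The differences $a_i-a_j$ with $i\ne j$ are distinct.
Indeed, the residue modulo $2k+1$ determines $i-j$, and the difference then
determines $i+j$.
All vectors below are supported in a fixed interval of $2B$ integers.

For a real matrix $T$ and a vector $\epsilon$ of independent uniform signs,
convex concentration~\cite[Theorem~6.10]{BLM13} and
$\mathbb E\|T\epsilon\|\leq\|T\|_2$ give
\begin{align}
 \Pr\bigl[\|T\epsilon\|>\|T\|_2+t\|T\|_\infty\bigr]\leq e^{-t^2/8}.
 \label{eq:concentration}
\end{align}

\emph{Step 1: Flat vectors.}
Call a vector \emph{flat of size $s$} if it has $s$ nonzero entries, each equal
to $\pm s^{-1/2}$.
Let a real unit vector have decreasingly ordered moduli $\psi_s^*$.
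It is a nonnegative combination of flat vectors with total weight
\[
 \sum_s(\psi_s^*-\psi_{s+1}^*)\sqrt s
 \leq\sum_s\frac{\psi_s^*}{\sqrt s}\leq\sqrt{1+\ln2B}.
\]
A bound for a sesquilinear map on flat pairs thus extends to complex unit vectors
at the cost of a factor $O(\log k)$.
There are at most $4(4B)^{2s}$ flat pairs whose larger size is $s$.
For each such pair we use~\eqref{eq:concentration} with $t=8\sqrt{s\ln B}$.
The failure probabilities sum to $O(B^{-6})$.

\emph{Step 2: One shift.}
For a flat pair $\xi,\psi$, the vector with entries
$\langle\xi,V_j\psi\rangle=\sum_x\epsilon_j(x)\xi(x-a_j)\psi(x)$
has the form $T\epsilon$. Here
\[
 \|T\|_2^2=\sum_{j,x}\xi(x-a_j)^2\psi(x)^2\leq1,
 \qquad
 \|T\|_\infty^2=\max_j\sum_x\xi(x-a_j)^2\psi(x)^2\leq\frac1s.
\]
By Step~1, with probability $1-O(B^{-6})$,
\begin{align}
 \mu:=\sup_{\|\xi\|=\|\psi\|=1}
 \Bigl(\sum_j|\langle\xi,V_j\psi\rangle|^2\Bigr)^{1/2}=O(\log^{3/2}k).
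\end{align}

\emph{Step 3: Two shifts.}
Using binary digits, cover the pairs $i\ne j$ by $O(\log k)$ rectangles
$P\times Q$ with $P\cap Q=\emptyset$.
Fix a rectangle and a flat pair $\phi,\psi$.
Suppose that $\phi$ has the larger size $s$; the other case is symmetric.
Condition on the signs with indices in $Q$.
Let $\mu_Q\leq\mu$ be defined like $\mu$, with the sum restricted to $Q$.
It depends only on the conditioned signs.

The array $(\langle V_i\phi,V_j\psi\rangle)_{i\in P,j\in Q}$ is a linear function
$T$ of the signs with indices in $P$.
Distinctness of the differences gives
\[
 \|T\|_2^2=\sum_{i\in P,\,j\in Q}\sum_x\phi(x)^2\psi(x-a_i+a_j)^2\leq1.
\]
Replacing $\epsilon_i$ by an arbitrary real vector $v_i$ turns $V_i\phi$ into a
vector of norm at most $s^{-1/2}\|v_i\|$.
Hence $\|T\|_\infty\leq\mu_Qs^{-1/2}$.

With probability $1-o(1)$, all these arrays therefore have Hilbert--Schmidt norm
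at most $1+8\mu\sqrt{\ln B}=O(\log^2k)$.
Step~1 gives $O(\log^3k)$ for arbitrary unit vectors.
Summing the squares over the rectangles bounds the left side of~\eqref{eq:gram}
by $O(\log^7k)$.
\end{proof}

\section{Two standard estimates}\label{app:standard}

The first estimate is contained in King's proof of multiplicativity for
entanglement-breaking channels~\cite{Kin03}.
We repeat the argument because we need the dependence on the input marginal.

\begin{lemma}[Entanglement-breaking factor]\label{lem:king}
Let $\cC$ be an entanglement-breaking channel on $R$, and let $\Phi$ be any
channel. For every $\alpha\geq1$ and every joint input $\rho$,
\begin{align}
 S_\alpha((\cC\otimes\Phi)(\rho))\geq S_\alpha(\cC(\rho_R))+\Smin(\Phi).
\end{align}
\end{lemma}

\begin{proof}
The measure-and-prepare form of $\cC$ writes the output as
$\sum_i\tau_i\otimes\omega_i$.
Here $\tau_i\geq0$, $\sum_i\tau_i=\cC(\rho_R)$, and each $\omega_i$ is an output
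of $\Phi$.
Put $V=(\sqrt{\tau_1}\ \sqrt{\tau_2}\ \cdots)$ and
$\Sigma=\bigoplus_iI\otimes\omega_i$.
For $\alpha>1$, the Lieb--Thirring inequality gives
\[
 \Tr\bigl[(V\otimes I)\Sigma(V^\dagger\otimes I)\bigr]^\alpha
 \leq\Tr\bigl[((V^\dagger V)^\alpha\otimes I)\Sigma^\alpha\bigr]
 \leq\Tr(VV^\dagger)^\alpha\,\max_i\Tr\omega_i^\alpha.
\]
Since $VV^\dagger=\cC(\rho_R)$, this is the claim.
Order one follows by continuity.
\end{proof}

\begin{lemma}[Continuity of the radius]\label{lem:continuity}
In fixed dimensions, $\hol(\cN)$ is jointly continuous in $\alpha\in[1,\infty)$
and $\cN$.
Moreover, let $\cN_M$ and $\cB_M$ have output dimension $d_M$, and suppose that
$d_M\|\cN_M-\cB_M\|_\diamond\to0$.
Then $\hol(\cN_M)-\hol(\cB_M)\to0$ for each fixed $\alpha\geq1$.
\end{lemma}

\begin{proof}
In output dimension $d$, replacing $\sigma$ by $(1-\eta)\sigma+\eta I/d$
increases the divergence by at most $-\log(1-\eta)$.
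Up to this uniform error, we may restrict~\eqref{eq:radius} to the compact set
$\sigma\geq\eta I/d$.
There the divergence is jointly continuous in $(\alpha,\omega,\sigma)$; at
$\alpha=1$ this follows from monotonicity and Dini's theorem.
Letting $\eta\to0$ proves the first claim.

For $\alpha>1$ and such $\sigma$, the norm in~\eqref{eq:radius} is at least one.
It is also $(d/\eta)$-Lipschitz in $\omega$ with respect to the trace norm.
Letting $M\to\infty$ and then $\eta\to0$ proves the second claim.
At $\alpha=1$, apply Fannes' inequality to the entropies in the Holevo
information.
\end{proof}

\end{document}
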